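# LOWER BOUNDS FOR THE HIT-AND-RUN IDENTIFICATION OF NONREDUNDANT LINEAR INEQUALITIES FROM A GIVEN STARTING POINT

Claude

*Autonomous unpublished manuscript*

If its hitpoints were independent, a hit-and-run algorithm would need at least about $\frac12k\log k$ iterations to identify all $k$ nonredundant constraints of a polytope. We study this bound for the actual algorithms. For the hypersphere directions algorithm we prove that it holds asymptotically, with the sharp constant, for every polytope of dimension at most $\log k/(8\log\log k)$ and every starting point. For the coordinate directions algorithm it fails: on suitable polygons, $100k$ iterations suffice with high probability. More precisely, if the starting point is at least $e^{-L}$ diameters from the boundary, where $L\ge2$, then the best case of that algorithm in the plane has order $\min\{k\log k,\ k+k^2/L\}$. Both lower bounds follow from one inequality, which holds in every dimension and for every distribution of the directions and of the starting point.

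*Key words:* System of linear inequalities, redundancy, hit-and-run algorithms, coupon collector's problem, cover time, entropy.

## 1. Introduction

The hit-and-run algorithms of Berbee et al. (1987) walk through the interior of a polytope along random chords and declare the constraints at the two ends of each chord nonredundant. The *hypersphere directions algorithm* uses uniformly distributed directions, and the *coordinate directions algorithm* uses randomly chosen coordinate axes. Let $T$ be the number of iterations after which all $k$ nonredundant constraints have been identified. A facet can be arbitrarily small, so $T$ has no upper bound in terms of $k$. We ask how small it can be.

The traditional answer is due to Boneh and Golan (1979) and is discussed in the introduction of Berbee et al. (1987). If successive points are independent and all facets are equally likely to be hit, one obtains a coupon collector's problem. Its solution, asymptotically $\frac12k\log k$ iterations, was proposed as a lower bound. Caron et al. (1992) studied the best case further by minimizing over the hitting probabilities, which they assumed to be the same at every iteration. The algorithms themselves satisfy none of these assumptions. Their points form a Markov chain with a given starting point, and this chain may remain far from uniform throughout the run.

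We show that the two algorithms behave differently in this respect.

* The hypersphere directions algorithm needs $(\frac12-o(1))k\log k$ iterations with probability tending to 1, provided that the dimension is at most $\log k/(8\log\log k)$. Nothing is assumed about the shape of the polytope or about the starting point. Regular polygons attain the bound (Theorems 3 and 4).
* The coordinate directions algorithm finishes in at most $100k$ iterations, with probability tending to 1, on suitable polygons with suitable starting points (Theorem 5).
* Such a saving requires a very atypical start. In any dimension, if the initial distribution has relative entropy $K$ with respect to the uniform one, then at least order $\min\{k\log k,\ k^2/K\}$ iterations are needed. The full bound of Boneh and Golan holds asymptotically when $K=o(k/\log k)$ (Theorem 2). A version for fixed starting points determines the best case of the coordinate directions algorithm in the plane up to a constant factor (Theorem 6).

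The closest earlier results concern cover times of finite Markov chains. Aldous (1989) proved, under weak conditions, that a stationary reversible chain needs at least a constant fraction of the time that independent sampling needs to visit all states. Feige (1995) obtained the sharp bound $(1-o(1))n\log n$ for the mean cover time of simple random walk on a graph with $n$ vertices. Benjamini et al. (2013), for bounded degrees, and Dubroff and Kahn (2021), in general, showed that such a walk is exponentially unlikely to finish in linear time.

These results do not apply here. A facet corresponds to a continuum of chords rather than to one state, and our starting point may be arbitrarily atypical. Nor would a change of measure from the stationary chain give Theorem 2. Even independent sampling finishes in $n$ iterations with probability roughly $\exp(-ke^{-2n/k})$, so that route leads only to about $\frac12k\log(k/K)$ iterations. Bounds on the speed of convergence of hit-and-run, such as those of Kook and Vempala (2026), involve the shape of the polytope, which does not enter Theorem 3.

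Our method plays a forward martingale against a backward one, a device familiar from Lyons and Zheng (1988). The forward process adapts the stopped martingale of Aldous (1989), which Dubroff and Kahn (2021) also use. The backward recursion resembles the Shiryaev–Roberts statistic (Roberts, 1966). The entropy estimate of Section 4 is of the kind used in the speed limits of Shiraishi et al. (2018).

Section 2 fixes the notation, and Section 3 proves the basic inequality. Section 4 relates it to the starting point. The two algorithms are treated in Sections 5 and 6, and Section 7 contains concluding remarks.

## 2. The hit-and-run algorithms

Let $S\subset\mathbb R^d$, $d\ge2$, be a full dimensional polytope. Redundant constraints do not affect the walk, so we describe $S$ by its nonredundant constraints
$$a_i^Tx\le b_i,\qquad \|a_i\|=1\qquad(i=1,\dots,k),$$
one for each facet. Write $D$ for the diameter of $S$ and $\delta(x)=\min_i(b_i-a_i^Tx)$ for the distance from $x\in S$ to the boundary. The closed ball with centre $x$ and radius $r$ is $B(x,r)$, and $\kappa_d$ is the volume of the unit ball. Logarithms are natural, and $C$ denotes absolute constants.

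Let $\nu$ be a probability distribution on the unit sphere. It is uniform for the hypersphere directions algorithm, and uniform on $\{\pm e_1,\dots,\pm e_d\}$ for the coordinate directions algorithm. The walk starts at an interior point $X_0$, which may be random. Iteration $t\ge1$ consists of the following steps.

*Step 1.* Draw $v_t$ from $\nu$ and $u_t$ uniformly from $(0,1)$, independently of each other and of the past.

*Step 2.* Determine the chord of $S$ through $X_{t-1}$ in direction $v_t$, and let $\ell_t$ be its length. Let $H_t$ be the set of indices $i$ such that an endpoint of the chord lies on facet $i$ and on no other facet. These constraints are *identified*.

*Step 3.* Let $X_t$ be the point that divides the chord in the ratio $u_t:(1-u_t)$.

Thus $|H_t|\le2$, and
$$T=\min\{n: H_1\cup\dots\cup H_n=\{1,\dots,k\}\}.$$
The chord passes through both $X_{t-1}$ and $X_t$. Hence one function $h$ satisfies
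$$H_t=h(X_{t-1},v_t)=h(X_t,v_t).\tag{1}$$

Put $\bar u_t=\min\{u_t,1-u_t\}$, so that $X_t$ is at least $\bar u_t\ell_t$ from both ends of the chord. Along the chord, $\delta$ is concave and nonnegative, and the slack of constraint $i$ is nonnegative with slope $\pm a_i^Tv_t$. It follows that
$$\delta(X_t)\ge\bar u_t\,\delta(X_{t-1}),\qquad \delta(X_t)\ge\bar u_t\,\ell_t\min_i|a_i^Tv_t|.\tag{2}$$
Also, every chord through $x$ has length at least $2\delta(x)$.

For the hypersphere directions algorithm the transition density is
$$p(x,y)=\frac{2}{d\kappa_d\|y-x\|^{d-1}\ell(x,y)},\tag{3}$$
where $\ell(x,y)$ is the length of the chord through $x$ and $y$ (Berbee et al., 1987, formula (17)). We also use the standard estimate
$$\Pr\{|e^Tv|\le s\}\le s\sqrt d\tag{4}$$
for a unit vector $e$ and a uniform direction $v$.

Finally, we measure how much a point reveals about the direction along which it was reached. For a finite measure $\rho$ on pairs $(x,v)$, with first marginal $\rho_1$, define its *defect*
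$$\operatorname{def}(\rho)=\sup_E|\rho(E)-(\rho_1\otimes\nu)(E)|.$$
The defect is at most the mass of $\rho$. It is subadditive under sums and mixtures, because $\rho\mapsto\rho-\rho_1\otimes\nu$ is linear. Let $A_t$ be the defect of the distribution of $(X_t,v_t)$, and put
$$J_n=1+\sum_{t=1}^nA_t.\tag{5}$$

## 3. A lower bound on the number of iterations

The next theorem says that the coupon collector's bound can fail only if the accumulated defect is comparable to $k$.

**Theorem 1.** *For every polytope, every direction distribution and every initial distribution, if $0<\varepsilon<1$ and $n\le\frac12(1-\varepsilon)k\log k$, then*
$$\Pr\{T\le n\}\le\frac1\varepsilon\Big(\frac{4J_n}{k}+13k^{-\varepsilon/4}\Big).\tag{6}$$

**Proof.** The bound is trivial for $k<8$. Otherwise $R=k^{1-\varepsilon/2}$ is at least $e$. We shall give each constraint a weight, capped at $R$, that grows until the constraint is identified. Reading the walk forwards shows that $T\le n$ forces the total weight to be large. Reading it backwards shows that the total weight can hardly exceed $k+2n$.

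Let $\mathcal F_t$ be the $\sigma$-field generated by $X_0$ and the $(v_s,u_s)$ with $s\le t$. Let $\mathcal G_t$ be generated by $X_t$ and the $(v_s,u_s)$ with $s>t$. The first family increases and the second decreases. With $H_0=\emptyset$, define
$$p_i(t)=\Pr\{i\in H_{t+1}\mid X_t\},\qquad q_i(t)=\Pr\{i\in H_t\mid X_t\}.$$
These are also the conditional probabilities given $\mathcal F_t$ and $\mathcal G_t$, respectively. Both $\sum_ip_i(t)$ and $\sum_iq_i(t)$ are at most 2.

Let $t\ge1$ and $I=\{i:p_i(t)>q_i(t)\}$. By (1), $\sum_i(p_i(t)-q_i(t))^+$ is the difference between the integrals of $v\mapsto|h(X_t,v)\cap I|$ under $\nu$ and under the conditional distribution of $v_t$ given $X_t$. The integrand lies in $[0,2]$, so this difference has expectation at most $2A_t$. The term $t=0$ contributes at most 2, and hence
$$\sum_{t=0}^{n-1}\sum_iE(p_i(t)-q_i(t))^+\le2J_n.\tag{7}$$

Let $\tau_i$ be the first $t$ with $i\in H_t$, and put
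$$g_i(t)=\frac1{1-\min\{p_i(t),q_i(t)\}}\in[1,\infty],\qquad W_i(t)=\prod_{s=1}^tg_i(s).$$
Here $W_i(0)=W_i(-1)=1$ and $g_i(0)=1$, and we use the convention $0\cdot\infty=0$. We claim that
$$E[\mathbf 1\{\tau_i>t\}W_i(t)\mid X_t]\le1.\tag{8}$$
The variable in (8) is the product over $1\le s\le t$ of $\mathbf 1\{i\notin H_s\}g_i(s)$. Given $\mathcal G_s$, the factors after the $s$-th are known, and the $s$-th has mean $(1-q_i(s))g_i(s)\le1$. Conditioning successively on $\mathcal G_1,\dots,\mathcal G_t$ proves (8).

The total weight is
$$Z=\sum_{i=1}^k\min\{R,\ W_i((\tau_i-1)\wedge n)\}.$$

*(i) The forward estimate.* Fix $y\in[1,R)$. Let $\zeta_i$ be the first $t$ with $W_i(t)>y$, and put
$$M_i(t)=\mathbf 1\{\tau_i>t\wedge\zeta_i\}\,W_i((t\wedge\zeta_i)-1).$$
Then $M_i(0)=1$ and $0\le M_i(t)\le y$. Call $i$ *active* at time $t$ if $t<\tau_i\wedge\zeta_i$. This event belongs to $\mathcal F_t$. If $i$ is inactive, then $M_i(t+1)=M_i(t)$. If $i$ is active, then $W_i(t)\le y$ and
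$$M_i(t+1)-M_i(t)=-W_i(t)\big(\mathbf 1\{i\in H_{t+1}\}-p_i(t)\big)-W_i(t)(p_i(t)-q_i(t))^+ .$$
Summation gives
$$\sum_iM_i(n)\ge k-\Delta-F_y,\tag{9}$$
where
$$\Delta=\sum_{t=0}^{n-1}\sum_i\mathbf 1\{\tau_i>t\}W_i(t)(p_i(t)-q_i(t))^+,$$
$$F_y=\sum_{t=0}^{n-1}\ \sum_{i\text{ active at }t}W_i(t)\big(\mathbf 1\{i\in H_{t+1}\}-p_i(t)\big).$$
The variable $\Delta$ does not depend on $y$, and $E\Delta\le2J_n$ by (7) and (8).

The $n$ terms of $F_y$ are martingale differences. The sum of $W_i(t)$ over the active $i\in H_{t+1}$ lies in $[0,2y]$. The conditional variance of the $t$-th term is therefore at most $2y\sum_i\mathbf 1\{\tau_i>t\}W_i(t)p_i(t)$, whose expectation is at most $4y$ by (8). Thus $EF_y^2\le4yn$, and $F=\int_1^R|F_y|\,dy/y$ satisfies $EF\le4\sqrt{nR}$.

Suppose that $T\le n$. Then $M_i(n)>0$ implies $\zeta_i<\tau_i\le n$, and hence $W_i(\tau_i-1)>y$. By (9), at least $(k-\Delta-F_y)/y$ of the summands of $Z$ exceed $y$. Integrating over $y\in[1,R)$, we obtain
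$$Z-k\ge(k-\Delta)\log R-F\qquad\text{on }\{T\le n\}.\tag{10}$$

*(ii) The backward estimate.* Put $V_i(n)=1$. For $t=n,\dots,1$ define
$$U_i(t)=\min\{R,\ g_i(t)V_i(t)\},\qquad V_i(t-1)=\begin{cases}1&\text{if }i\in H_t,\\ U_i(t)&\text{otherwise.}\end{cases}$$
Then $Z=\sum_iV_i(0)$. The variables $U_i(t)$ and $V_i(t)$ are $\mathcal G_t$-measurable, lie in $[1,R]$, and satisfy
$$(1-q_i(t))U_i(t)\le V_i(t).\tag{11}$$
Let $0\le\gamma\le1$, and abbreviate $q_i(t),U_i(t),V_i(t)$ to $q,U,V$. From (11) and the inequality $(1-q)^{1-\gamma}\le1-(1-\gamma)q$ we get
$$E[V_i(t-1)^\gamma\mid\mathcal G_t]=q+(1-q)U^\gamma\le q+V^\gamma-(1-\gamma)qV^\gamma.\tag{12}$$

First take $\gamma=1-1/\log R$, so that $V^\gamma\ge V/e$. Take expectations in (12) and sum over $i$ and $t$. Since $V_i(0)\ge V_i(n)$, we find
$$\sum_{t=1}^n\sum_iE[q_i(t)V_i(t)]\le2en\log R.\tag{13}$$

Next take $\gamma=1$. Then (12) gives
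$$Z-k\le2n+\Gamma,\tag{14}$$
where $\Gamma=\sum_{t=1}^n\Gamma_t$ and
$$\Gamma_t=\sum_i\big(q_i(t)-\mathbf 1\{i\in H_t\}\big)(U_i(t)-1).$$
Each $\Gamma_t$ is $\mathcal G_{t-1}$-measurable and has mean 0 given $\mathcal G_t$, so the $\Gamma_t$ are orthogonal. We have $|\Gamma_t|\le2R$, and by (11),
$$E[\,|\Gamma_t|\mid\mathcal G_t]\le2\sum_iq_i(t)(1-q_i(t))U_i(t)\le2\sum_iq_i(t)V_i(t).$$
Now (13) yields $E\Gamma^2\le8enR\log R$, and so $E|\Gamma|\le5\sqrt{nR\log R}$.

*(iii) Conclusion.* By (10) and (14), the event $T\le n$ implies
$$k\log R-2n\le\Delta\log R+F+|\Gamma|.$$
The right hand side is always nonnegative. Dividing by $\log R\ge1$ and taking expectations gives
$$\Big(k-\frac{2n}{\log R}\Big)\Pr\{T\le n\}\le2J_n+9\sqrt{\frac{nR}{\log R}}.$$
The assumption on $n$ gives $2n/\log R\le(1-\varepsilon/2)k$. So the factor on the left is at least $\varepsilon k/2$, and the last term is at most $9k^{1-\varepsilon/4}/\sqrt2$. This proves (6). ∎

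## 4. The influence of the starting point

A walk can accumulate defect only by gaining entropy. For use in Section 5, we prove this for a walk that is abandoned as soon as it meets a long chord.

Fix $\ell\in(0,\infty]$. Let $\chi(x,v)$ be 1 if the chord through $x$ in direction $v$ has length at most $\ell$, and 0 otherwise. Let $P_vf(x)$ be the average of $f$ over that chord. Given $f_0\ge0$ on $S$ with $\int f_0\le1$, define
$$\tilde f_t(x,v)=\chi(x,v)P_vf_{t-1}(x),\qquad f_t(x)=\int\tilde f_t(x,v)\,\nu(dv),\qquad m_t=\int f_t .$$
If $X_0$ has density $f_0$, then $\tilde f_t$ is the density of $(X_t,v_t)$, with respect to $dx\,\nu(dv)$, on the event that the first $t$ chords have length at most $\ell$.

**Lemma 1.** *Suppose that $f_0,\dots,f_n$ vanish outside a set of volume $\Omega$. Put $\Phi(f)=\int f\log(\Omega f)\,dx$, and assume that $\Phi(f_0)<\infty$. Then*
$$\sum_{t=1}^n\operatorname{def}(\tilde f_t)\le\Big(\frac12\big(\Phi(f_0)+\log(n+2)\big)\sum_{t=1}^nm_t\Big)^{1/2}.\tag{15}$$
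*If $m_n=1$, the term $\log(n+2)$ can be omitted.*

**Proof.** Pinsker's inequality states that twice the squared total variation distance between two probability distributions is at most their relative entropy. Applied to $\tilde f_t/m_t$ and $f_t/m_t$, it gives
$$2\operatorname{def}(\tilde f_t)^2\le m_tG_t,\qquad G_t=\int\Phi(\tilde f_t(\cdot,v))\,\nu(dv)-\Phi(f_t).\tag{16}$$

The function $\chi(\cdot,v)$ is constant on each chord in direction $v$. Jensen's inequality along these chords therefore gives
$$\int\Phi(\tilde f_t(\cdot,v))\,\nu(dv)\le\Phi(f_{t-1})-\iint(1-\chi)f_{t-1}\log(\Omega f_{t-1})\,dx\,\nu(dv).$$
By Jensen's inequality again, a nonnegative function $g$ with integral $c$, supported on a set of measure $\Omega$, satisfies $\int g\log(\Omega g)\ge c\log c$. We apply this to $(1-\chi)f_{t-1}$, whose integral is $c_t=m_{t-1}-m_t$, and to $f_n$. The result is
$$\sum_{t=1}^nG_t\le\Phi(f_0)+\sum_{t=1}^nc_t\log\frac1{c_t}+m_n\log\frac1{m_n}.$$
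The $n+1$ numbers $c_1,\dots,c_n,m_n$ have sum at most 1. Hence the terms after $\Phi(f_0)$ total at most $\log(n+2)$, and they vanish if $m_n=1$. Now (15) follows from (16) and the Cauchy–Schwarz inequality. ∎

We also need the entropy after one hypersphere step from a point $x$. Let $r\ge\delta(x)$ and $\Omega=\kappa_dr^d$. By (3), $p(x,y)\le1/(\kappa_d\|y-x\|^d)$. Every chord through $x$ has length at least $2\delta(x)$, so $\Pr\{\|X_1-x\|\le s\}\le s/\delta(x)$. Consequently every $f$ with $0\le f\le p(x,\cdot)$ satisfies
$$\Phi(f)\le d\,E\log^+\frac r{\|X_1-x\|}\le d\Big(1+\log\frac r{\delta(x)}\Big).\tag{17}$$

**Theorem 2.** *Consider any polytope, in one of the following situations.*

(a) *The direction distribution is arbitrary, $X_0$ has density $f$, and $K=\int f\log(\operatorname{vol}(S)f)\,dx$ is finite.*

(b) *The hypersphere directions algorithm starts at a point $x^0$ with $\log(D/\delta(x^0))\le L$, and $K=d(L+1)$.*

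(c) *The coordinate directions algorithm starts at such a point, and $K=dL+2d^2(1+\log d)$.*

*If $0<\varepsilon<1$ and $n\le\frac12(1-\varepsilon)k\log k$, then*
$$\Pr\{T\le n\}\le\frac1\varepsilon\Big(\frac{8\sqrt{nK}}k+21k^{-\varepsilon/4}\Big).\tag{18}$$
*In particular, if $k\to\infty$ and $K=o(k/\log k)$, then $T\ge(\frac12-o(1))k\log k$ with probability tending to 1.*

**Proof.** By Theorem 1 it suffices to show that $J_n\le2+2\sqrt{nK}$. We use Lemma 1 with $\ell=\infty$.

In case (a) the bound is immediate, with $\Omega=\operatorname{vol}(S)$. In case (b) we bound $A_1$ by 1 and apply the lemma to the density of $X_1$, using (17) with $r=D$.

In case (c), let $\sigma$ be the first iteration by which all $d$ axes have been used. Then $E\sigma\le d(1+\log d)$. Condition on $\sigma$ and $v_1,\dots,v_\sigma$. Let $s_1<\dots<s_d$ be the iterations at which the individual axes are used for the last time up to $\sigma$, and let $Y_j$ be the coordinate value chosen at iteration $s_j$. Up to order, $Y_1,\dots,Y_d$ are the coordinates of $X_\sigma$.

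Condition for a moment also on the $u_t$ with $t\notin\{s_1,\dots,s_d\}$. Then $Y_1,\dots,Y_{j-1}$ determine the chord of iteration $s_j$, and given these values $Y_j$ is uniform on an interval of length $\ell_{s_j}$. So the conditional density of $X_\sigma$ is $\prod_j\ell_{s_j}^{-1}$.

Take $\Omega=D^d$, the volume of a cube containing $S$. By convexity of $\Phi$, the density $f_0$ of $X_\sigma$, given only $\sigma$ and the directions, satisfies
$$\Phi(f_0)\le\sum_{j=1}^dE\log\frac D{\ell_{s_j}}\le d(L+2\sigma).$$
Here we used $\ell_t\ge\delta(X_{t-1})$, the first inequality in (2), and $E\log(1/\bar u_t)=1+\log2<2$.

We bound the defects of the first $\sigma$ iterations by 1, apply Lemma 1 to the others, and average over the conditioning. This gives
$$J_n\le1+E(\sigma\wedge n)+\sqrt{nd(L+2E\sigma)/2}\le1+2\sqrt{nK},$$
because $E(\sigma\wedge n)\le\sqrt{nE\sigma}\le\sqrt{nK}$. ∎

## 5. The hypersphere directions algorithm

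Theorem 2 says nothing when $x^0$ is extremely close to the boundary, since the walk can then gain an enormous amount of entropy. We show that, in low dimension, the hypersphere directions algorithm passes through few length scales, however far apart these scales may be. A jump from one scale to the next has defect at most 1, whatever entropy it gains.

Define the *record iterations* by
$$t_1=1,\qquad t_{j+1}=\min\{t>t_j:\ell_t>2\ell_{t_j}\}.$$
The chord of a record iteration is longer than all earlier chords. Let $N$ be the number of records among the first $n$ iterations.

**Lemma 2.** *For the hypersphere directions algorithm, every polytope, every starting point $x^0$ and every $n\ge2$,*
$$EN\le Cd^{3/2}n^{1-1/d}\log^2n.\tag{19}$$

**Proof.** Put $\alpha=4n^{-1/d}$. If $\alpha\ge1$, then (19) follows from $N\le n$. Assume that $\alpha<1$. Let $r_0$ be the largest $r$ for which $S\cap B(x^0,r)$ contains a ball of radius $\alpha r$. It exists by compactness, since small $r$ have this property and large $r$ do not. Let $B(z,\alpha r_0)$ be such a ball.

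Call an iteration $t\le n$ *early* if $\ell_1,\dots,\ell_t<r_0/n$, and *late* otherwise.

*(i) Early iterations.* If all iterations before $t$ are early, then $\|X_{t-1}-z\|\le2r_0$. Suppose that the sine of the angle between $v_t$ and $z-X_{t-1}$ is at most $\alpha/4$. Then the line passes within $\alpha r_0/2$ of $z$, as it also does if $X_{t-1}=z$. Hence $\ell_t\ge\alpha r_0\ge r_0/n$.

The directions in question form two caps, each of area at least $\kappa_{d-1}(\alpha/4)^{d-1}$. The sphere has area $d\kappa_d\le2d\kappa_{d-1}$. So iteration $t$ is late with conditional probability at least $(\alpha/4)^{d-1}/d$. The expected number of early iterations is therefore at most $dn^{1-1/d}$.

*(ii) Late records.* Let $r_t$ be the least $r\ge r_0$ such that $B(x^0,r)$ contains the first $t$ chords, and put
$$\xi_t=\min\{1,\ r_t/r_{t-1}-1\}.$$
At a late record $t$ we have $\ell_t/2\le r_t\le n\ell_t$.

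Let $b=\lceil\log_2(4n)\rceil$. From a late record to the $b$-th record after it, if that occurs by iteration $n$, the chord length grows by a factor of at least $4n$. Thus $r_t$ at least doubles, and the $\xi_t$ over this stretch sum to at least $\log2>\frac12$. The number of late records is therefore at most
$$b\Big(1+2\sum_{t=1}^n\xi_t\Big).\tag{20}$$

To estimate $\xi_t$, condition on the first $t-1$ iterations and write $r=r_{t-1}$. Since $2r>r_0$, the convex body $S'=S\cap B(x^0,2r)$ contains no ball of radius $2\alpha r$. By the theorem of John (1948), $S'$ contains an ellipsoid whose dilation by a factor $d$ about its centre contains $S'$. The shortest semiaxis of this ellipsoid is less than $2\alpha r$. So $S'$ has width at most $4d\alpha r$ in the direction of some unit vector $e$.

The next chord passes through $X_{t-1}\in B(x^0,r)$. By the definition of $\xi_t$, it contains a segment of length $r\xi_t$ inside $S'$. Hence $\xi_t|e^Tv_t|\le4d\alpha$, and (4) gives $\Pr\{\xi_t>s\}\le4d^{3/2}\alpha/s$. Integration over $s\in[1/n,1]$ yields
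$$E\xi_t\le\frac1n+16d^{3/2}n^{-1/d}\log n.$$
Substituting this in (20) and adding the early iterations proves (19). ∎

**Theorem 3.** *For the hypersphere directions algorithm, every polytope, every starting point and every $0<\varepsilon<1$,*
$$\Pr\{T\le\tfrac12(1-\varepsilon)k\log k\}\le\frac C\varepsilon\Big(d^{5/4}k^{-1/(2d)}\log^{5/2}k+k^{-\varepsilon/4}\Big).\tag{21}$$
*For fixed $\varepsilon$, the right hand side tends to 0 as $k\to\infty$, uniformly in $d\le\log k/(8\log\log k)$.*

**Proof.** Let $n\ge2$. We split the distribution of each $(X_t,v_t)$ according to the position of $t$ among the records, and use the subadditivity of the defect. The events that $t$ is a record or directly follows one contribute at most $2EN$ to $\sum_{t\le n}A_t$. The remaining events are $\{t_j+1<t<t_{j+1}\}$, for $j\ge1$.

Fix $j$, condition on the walk up to iteration $t_j\le n$, and put $x=X_{t_j}$. Let $f_0\le p(x,\cdot)$ be the density of $X_{t_j+1}$ on the event that $t_j+1$ is not a record. We apply Lemma 1 to $f_0$ and the remaining iterations up to $n$, with $\ell=2\ell_{t_j}$. All the densities involved vanish outside $B(x,2n\ell_{t_j})$.

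Write $\Lambda_t=\ell_t/\delta(X_t)\ge2$, and let $n_j$ be the number of $t\le n$ with $t_j+1<t<t_{j+1}$. By (15) and (17), the conditional contribution of these iterations is at most
$$\big(K_j\,E[n_j\mid\mathcal F_{t_j}]\big)^{1/2},\qquad K_j=d\big(1+\log(2n\Lambda_{t_j})\big)+\log(n+2).$$
Since $\sum_jn_j\le n$, the Cauchy–Schwarz inequality gives
$$J_n\le1+2EN+\Big(n\,E\sum_{j\le N}K_j\Big)^{1/2}.\tag{22}$$

By the second inequality in (2), $\Lambda_t>s^2$ implies that $\bar u_t<1/s$ or that $|a_i^Tv_t|<1/s$ for some $i$. Using (4) and $k\ge d+1\ge3$, we get
$$\Pr\{\Lambda_t>s^2\}\le\frac{2+k\sqrt d}s\le\frac{k^2}s.$$
Hence $E(\log\Lambda_t-2\log(nk^2))^+\le2/n$ for each $t$, and so
$$E\sum_{j\le N}\log\Lambda_{t_j}\le2\log(nk^2)\,EN+2.$$
It follows that $E\sum_{j\le N}K_j\le Cd\log(nk)\,EN$. Since $1\le EN\le n$, (22) and Lemma 2 yield
$$J_n\le C\sqrt{nd\log(nk)\,EN}\le Cd^{5/4}n^{1-1/(2d)}\log^{3/2}(nk).\tag{23}$$

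As $J_n$ is nondecreasing, we may use (23) with $n=\lfloor k\log k\rfloor$ in Theorem 1. This proves (21). If $d\le\log k/(8\log\log k)$, then $k^{-1/(2d)}\le\log^{-4}k$, so the first term in (21) is $O(\log^{-1/4}k)$. ∎

The constant $\frac12$ cannot be increased, even in the plane.

**Theorem 4.** *On a regular $k$-gon, from any starting point, the hypersphere directions algorithm satisfies $T/(k\log k)\to\frac12$ in probability as $k\to\infty$.*

**Proof.** Theorem 3 gives the lower bound. For the upper bound, inscribe the polygon in the unit circle and let $\mu$ be the uniform distribution on it. The area exceeds 1, so by (3) every transition distribution dominates $\gamma\mu$, where $\gamma=1/(4\pi)$. The distribution of $X_k$ is thus within $(1-\gamma)^k$ of $\mu$ in total variation, and we may assume a uniform start. Moreover, the transition operator $P$ on $L^2(\mu)$ satisfies $\langle g,Pg\rangle\le(1-\gamma)\|g\|^2$ whenever $g$ has mean 0.

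Fix an edge. Write $P=Q+Q'$, where $Q$ accounts for the chords that miss this edge and $Q'$ for those that hit it. Both are averages over $v$ of orthogonal projections, and hence positive semidefinite (cf. Rudolf and Ullrich, 2013).

The function $\omega=Q'1$ has mean $2/k$ by symmetry. Its value $\omega(x)$ is the angle subtended by the edge at $x$, divided by $\pi$. If $z$ is the midpoint of the edge, then $\omega(x)\le\min\{1,\ \pi/(k\|x-z\|)\}$. Therefore $\|\omega\|^2=O(k^{-2}\log k)$.

For $f=a+g$, with $a$ constant and $g$ of mean 0,
$$\langle f,f-Qf\rangle\ge\gamma\|g\|^2+\frac{2a^2}k+2a\langle\omega,g\rangle\ge\frac\gamma2\|g\|^2+a^2\Big(\frac2k-\frac{2\|\omega\|^2}\gamma\Big).$$
Hence $\|Q\|\le1-2/k+O(k^{-2}\log k)$. The edge is missed in $n$ iterations with probability $\langle1,Q^n1\rangle\le\|Q\|^n$. So $\Pr\{T>n\}\le k\|Q\|^n$, which tends to 0 when $n\ge\frac12(1+\varepsilon)k\log k$ with $\varepsilon>0$ fixed. ∎

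## 6. The coordinate directions algorithm

Part (i) of the proof of Lemma 2 used the possibility of leaving a corner in a single step. Coordinate directions need not offer this possibility. In a wedge around the diagonal they produce a biased random walk with bounded steps on a logarithmic scale, and such a walk cannot skip any sufficiently long piece of the boundary.

We first show that pieces of an edge may be treated as separate edges. Let the boundary of a polygon be cut into $k$ segments by $k$ *marks*, which include the vertices. Suppose that neither coordinate line through the starting point $x^0$ contains a mark. Let $T'$ be the first iteration by which the coordinate directions algorithm has hit the relative interior of every segment.

**Lemma 3.** *There are convex $k$-gons converging to the marked polygon for which, with the same starting point, $\Pr\{T\le n\}\to\Pr\{T'\le n\}$ for every $n$.*

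**Proof.** Replace each edge by an outward parabolic arc of height $\eta$ with the same endpoints, and move its marks perpendicularly onto the arc. For small $\eta>0$ the marks are the vertices of a convex $k$-gon.

Run the algorithm on both polygons with the same $(v_t,u_t)$. The endpoints of a chord through an interior point depend continuously on the point and on the polygon. So the first $2n$ hitpoints converge as $\eta\to0$.

In the marked polygon, given the directions, each coordinate of $X_t$ either has its initial value or has a distribution without atoms. Almost surely, therefore, no hitpoint is a mark. For small enough $\eta$ the two walks then hit corresponding edges and segments during the first $n$ iterations. Dominated convergence completes the proof. ∎

**Theorem 5.** *Let $k\ge4$ and $0<\beta\le1$. There are a convex $k$-gon and a starting point $x^0$ with*
$$\log\frac D{\delta(x^0)}\le3\beta k+\log\frac9\beta\tag{24}$$
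*for which the coordinate directions algorithm satisfies*
$$\Pr\Big\{T\le\frac{100k}\beta\Big\}\ge1-\frac3{\beta k}.\tag{25}$$

**Proof.** Consider the wedge $\{(x,y):e^{-\beta}x\le y\le e^\beta x\}$ and the triangle cut from it by $x\le e^{3\beta k}$. Mark the three vertices, and mark the points of the lower side with $\log x=3\beta j$ for $j=1,\dots,k-3$. Start at $x^0=(1,1)$.

The triangle has diameter at most $\sqrt{1+e^2}\,e^{3\beta k}$, and $\delta(x^0)\ge\beta/\sqrt{1+e^2}$. So (24) holds strictly. By Lemma 3 it suffices to prove (25) for $T'$ with strict inequality.

Run the walk in the unbounded wedge. Every coordinate chord joins the two sides, and $\log x$ varies along it by at most $2\beta$. Two consecutive chords either coincide, or they intersect and one of them is vertical. Hence the values of $\log x$ at consecutive lower hitpoints differ by at most $2\beta$. The first of these values is 0 or $\beta$.

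Let $t$ be the first iteration whose chord leaves the triangle. Before iteration $t$ the walks in the wedge and in the triangle agree. Chord $t$ is horizontal, and in the triangle it hits the vertical side. Chord $t-1$ is vertical and has $\log x>3\beta k-2\beta$. The added marks are $3\beta$ apart in $\log x$, so by then the lower hitpoints have visited the interior of every lower segment. The upper side was hit at the first iteration. Thus $T'\le t$.

To bound $t$, divide the iterations into maximal runs along the same axis. The run lengths are independent and geometric, with mean 2 and variance 2. At the end of a run, the moving coordinate is uniform on $[e^{-\beta}w,e^\beta w]$, where $w$ is the other coordinate. After $m$ runs its logarithm is therefore a sum of $m$ independent variables with density proportional to $e^s$ on $[-\beta,\beta]$. Each of them has variance at most $\beta^2$ and mean
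$$\frac{\beta\cosh\beta-\sinh\beta}{\sinh\beta}\ge\frac{\beta^3/3}{\beta\sinh1}\ge\frac{\beta^2}4 .$$

Take $m=\lceil32k/\beta\rceil\le33k/\beta$. The sum has mean at least $8\beta k$. By Chebyshev's inequality it is at least $4\beta k$, except with probability at most $m/(16k^2)\le33/(16\beta k)$. When it is, the current point has $\log x\ge4\beta k-\beta>3\beta k$, so it has left the triangle.

By the same inequality, the $m$ runs take at most $3m\le100k/\beta$ iterations, except with probability at most $2/m\le1/(16\beta k)$. The two exceptional probabilities sum to less than $3/(\beta k)$. ∎

For $\beta=1$, all $k$ constraints are identified within $100k$ iterations with probability at least $1-3/k$. Smaller values of $\beta$ show that the threshold $n\approx k^2/K$ in (18) has the right order.

To state this precisely, let $n^*(k,L)$ be the least $n$ such that the coordinate directions algorithm has $\Pr\{T\le n\}\ge\frac12$ for some convex $k$-gon and some starting point with $\log(D/\delta(x^0))\le L$.

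**Theorem 6.** *There are absolute constants $c,C>0$ such that, for all sufficiently large $k$ and all $L\ge2$,*
$$c\min\Big\{k\log k,\ k+\frac{k^2}L\Big\}\le n^*(k,L)\le C\min\Big\{k\log k,\ k+\frac{k^2}L\Big\}.\tag{26}$$

**Proof.** For the lower bound, apply Theorem 2(c) with $d=2$ and $\varepsilon=\frac12$. Here $K\le9L$. For
$$n\le\min\Big\{\frac{k\log k}4,\ \frac{k^2}{40000L}\Big\}$$
we get $\Pr\{T\le n\}\le0.24+42k^{-1/8}$, which is less than $\frac12$ for large $k$. Together with the trivial bound $T\ge k/2$, this gives the first inequality in (26).

For the upper bound, first cut each side of a square into $\lfloor k/4\rfloor$ or $\lceil k/4\rceil$ equal segments, $k$ in all. Start at a generic point near the centre, so that $\log(D/\delta(x^0))<2$. Every run after the first uses a chord at an independent uniform position, and the orientations alternate.

With probability tending to 1, the first $2k\log k$ iterations contain at least $\frac13k\log k$ such chords of each orientation. That many chords miss a given segment with probability at most $k^{-4/3+o(1)}$. A union bound and Lemma 3 give $n^*(k,L)\le2k\log k$. This settles the case $L<k/\log k$.

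If $L\ge k/\log k$, apply Theorem 5 with $\beta=\min\{1,\ L/(6k)\}$. For large $k$, the right hand side of (24) is at most $L$ and that of (25) exceeds $\frac12$. Hence also $n^*(k,L)\le\max\{100k,\ 600k^2/L\}$. ∎

## 7. Concluding remarks

The lower bounds concern the time at which the last constraint is found. They therefore apply whatever stopping rule is used, including the Bayesian rule of Berbee et al. (1987): the probability of stopping within $n$ iterations with a complete list is at most $\Pr\{T\le n\}$.

Berbee et al. observed experimentally that coordinate directions identify more constraints per hitpoint than hypersphere directions. Theorems 3 to 5 show that, in the plane, the best cases of the two algorithms differ by a factor of order $\log k$. By Theorem 6, an unbounded advantage of this kind requires a starting point whose distance to the boundary is at most $e^{-L}$ diameters, with $L$ of larger order than $k/\log k$.

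We have not determined whether the hypersphere directions algorithm needs order $k\log k$ iterations from every starting point in every dimension. Outside the range in which (21) is effective, we have proved this only under the restriction on the starting point that comes from Theorem 2.
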